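\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\nn}{\mathfrak{n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{How many constraints can a long conditioned run carry?\\
Sharp thresholds for smooth strongly log-concave summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broniatowski and Caron approximate the law of the first $k$ of $n$ i.i.d.\ summands, given their sum, by drawing each summand from the original density multiplied by a normal density fitted to the past. We determine which dimension $s$ of the summands this construction tolerates. The summands have density $e^{-V}$ with $K^{-1}I\leq\nabla^2V\leq KI$ for a fixed $K>1$, and $r=n-k\leq n/2$ tends to infinity. Their scheme, in its affine invariant multivariate form, is accurate in total variation when $s=o(r^{3/2})$. An explicit example makes it asymptotically singular to its target when $s/r^{3/2}\to\infty$. No choice of the normal factors goes beyond the order $r^3$: for an explicit product density, all such schemes have relative entropy at least $cs/r^3$, and become singular when $s/r^3\to\infty$. A recentred scheme attains the order $s/r^3$, even for the logarithm of the second moment of the likelihood ratio, uniformly in the conditioning point.
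\end{abstract}

\section{Introduction and notation}

\subsection{Motivation and context}

A good Importance Sampling (IS) density for a rare event has to imitate the law of the sample given that event. Let $\U_1,\dots,\U_n$ be i.i.d.\ with density $p$ on $\R^s$, let $\U_{1,n}$ be their sum, and consider
\[
P_n:=P(\U_{1,n}\in nA).
\]
The dimension $s$ is the number of additive constraints which define the event.

For $s=1$, Broniatowski and Caron \cite{BC11} draw an end point $v$ in $A$, and then simulate a run $Y_1,\dots,Y_k$ under a proxy of the conditional law given $(\U_{1,n}=nv)$. Each $Y_{i+1}$ has density $p$ times a normal density, whose parameters come from an Edgeworth expansion at the current state. The proxy is accurate on runs with $k/n\to1$; see also \cite{BC14}. The case of several constraints is announced in \cite{BC11} and is worked out for fixed $s$ by Caron \cite{Ca14a,Ca14b}.

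The present paper asks how large $s$ may be in terms of the number
\[
r:=n-k
\]
of summands which are left out of the run. We answer this question for the parameters of \cite{BC11}, and for the best possible parameters.

A toy case shows what to expect; this discussion is informal. Suppose that $N$ summands remain to be drawn, and shift them so that their prescribed average is $0$. If $p$ is standard normal, the next one has density proportional to $p(x)\exp(-|x|^2/(2(N-1)))$, so a normal factor is exact. Two errors appear when $p$ is perturbed.

1- The logarithm of the exact factor acquires a cubic term, of size $N^{-2}$ in each coordinate, which no normal factor reproduces. The cost in relative entropy is $s/N^4$ per step, hence $s/r^3$ on the run.

2- The exponent $|x|^2/(2N)$ fluctuates by $\sqrt s/N$. The skewness correction of \cite{BC11} cancels the first order effect of this fluctuation on the mean of the next summand. The second order effect is a drift, which may be as large as $s/N^2$. It costs $s^2/N^4$ per step, hence $s^2/r^3$ on the run.

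For fixed $s$ the two errors have the same order. They separate when $s$ grows, and only the second one can be repaired. We prove the following for densities $p=e^{-V}$ with $K^{-1}I\leq\nabla^2V\leq KI$, when $r\to\infty$ and $r\leq n/2$.

\begin{enumerate}
\item For an explicit $p$, \emph{every} scheme built on normal factors fails when $s/r^3\to\infty$. The means and covariance matrices of the factors may depend on the past in any way (Theorem \ref{thm:barrier}).

\item The scheme of \cite{BC11}, in affine invariant form, is valid when $s/r^{3/2}\to0$, and fails for an explicit $p$ when $s/r^{3/2}\to\infty$ (Theorem \ref{thm:BC}).

\item Moving the centre of the normal factor, so that each step has the exact conditional mean, gives a scheme which is valid whenever $s/r^3\to0$ (Theorem \ref{thm:matched}).
\end{enumerate}

Here ``valid'' and ``fails'' mean that the total variation distance to the conditional law given $(\U_{1,n}=nv)$ tends to $0$ and to $1$. In particular a run with $k/n\to1$ can be approximated under any number $s=o(n^3)$ of constraints, far more than there are summands. The bound behind the third statement controls the second moment of the likelihood ratio on the whole space. The analysis in \cite{BC11,BC14} is confined to typical paths, and \cite{BC14} notes that it does not give such a bound.

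Our class of densities is much smaller than the one allowed in \cite{BC11} for $s=1$; it does not contain the exponential law, for instance. This restricts the positive results only. The two negative results hold a fortiori in any larger class, and both examples are small bounded perturbations of the normal density.

The approximation of conditioned runs by a product of tilted densities goes back to \cite{DF88} and \cite{DZ96}; it requires $k=o(n)$. Updating the tilt after each step is the basis of the strongly efficient estimator of \cite{BLG09}, in fixed dimension. In growing dimension, the closest results known to us concern the saddlepoint approximation of the density of a sum of $n$ terms. Tang and Reid \cite{TR} obtain a relative error $O(s^4/n)$ in their general setting, and Katsevich \cite{Ka25} obtains $O(s^2/n)$, under assumptions which differ from ours and do not require log-concavity. When applied to the last $r$ summands, the latter bound is small only for $s=o(r^{1/2})$.

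We do not approximate the density of the sum. We bound the derivatives of its logarithm by writing them as conditional cumulants. This extends the classical formula for the score of a sum \cite{St59}, which was combined with the Poincar\'e inequality in \cite{ABBN04,JB04}. Interpolation between two densities, controlled by that inequality, is a standard device and is also used in \cite{Ka25}. Fitting a normal factor through moments rather than through an expansion is the idea of expectation propagation \cite{Mi01}; its gain in accuracy for strongly log-concave posteriors is studied in \cite{DB15}.

\subsection{Notations and Assumptions}

\subsubsection{The class of densities and their tilts}

Fix $K>1$. Denote $\LL_s(K)$ the set of densities $e^{-V}$ on $\R^s$ with $V$ of class $C^2$ and
\[
K^{-1}I\leq\nabla^2V\leq KI .
\]
We assume that $p\in\LL_s(K)$. The letters $c$ and $C$ stand for positive constants which depend on $K$ only. The Euclidean norm of a vector, a matrix or a tensor (the root of the sum of its squared entries) is $|\cdot|$. The operator norm is $\|\cdot\|_{op}$, the $L^a$ norm is $\|\cdot\|_a$, and $x^{(j)}$ is the $j$-th coordinate of $x$. As in \cite{BC11}, $\nn(\mu,\alpha,\cdot)$ is the normal density with mean $\mu$ and covariance matrix $\alpha$.

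The covariance matrix of a member of $\LL_s(K)$ lies between $K^{-1}I$ and $KI$, by the Cram\'er--Rao and Brascamp--Lieb \cite{BL76} inequalities. The tilted density proportional to $e^{t\cdot x}p(x)$ is again in $\LL_s(K)$. Its mean $m(t)$ is therefore a bijection of $\R^s$, with
\begin{equation}\label{bilip}
K^{-1}|t-t'|\leq|m(t)-m(t')|\leq K|t-t'| .
\end{equation}
Denote $\pi^\mu$ the tilted density with mean $\mu$.

\subsubsection{Conditional densities and sampling schemes}

For $1\leq k<n$, let $p_{nv}$ be the density of $\U_1^k:=(\U_1,\dots,\U_k)$ given $(\U_{1,n}=nv)$, and let $P_{nv}$ be the corresponding law. Given a past $y_1^i$, set
\[
N:=n-i,\qquad m_i:=\frac{nv-y_1-\dots-y_i}{N},\qquad t_i:=m^{-1}(m_i),
\]
and let $\Sigma_i$ be the covariance matrix of $\pi^{m_i}$. Under $P_{nv}$, the conditional density $q_i$ of the next summand is that of $\U_1$ given $(\U_{1,N}=Nm_i)$. By exchangeability its mean is $m_i$.

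A \emph{quadratic scheme} is a density $g(y_1^k)=\prod_{i=0}^{k-1}g_i(y_{i+1}|y_1^i)$ whose kernels are probability densities of the form
\[
g_i(y|y_1^i)=p(y)\exp Q_i(y).
\]
Here $Q_i$ is a polynomial of degree at most $2$ on $\R^s$. Its coefficients are arbitrary measurable functions of $y_1^i$, and may depend on $p$, $n$, $k$ and $v$. Products of $p$ with a normal density, and tilted densities, are kernels of this form.

In \cite{BC11} the summands are $\U_i=u(\mathbf X_i)$, and the $\mathbf X_i$ are simulated with factors depending on the values of $u$. The likelihood ratios are then functions of the $\U_i$, so the distances below are the same for both runs. We thus take $u$ to be the identity.

\subsubsection{Distances}

For two densities $f$ and $g$, define
\[
\TV(f,g):=1-\int\min(f,g),\qquad D(f,g):=\int f\log\frac fg,\qquad D_2(f,g):=\log\int\frac{f^2}{g}.
\]
Recall that $2\TV^2\leq D\leq D_2$ and that $\int(\sqrt f-\sqrt g)^2\leq D(f,g)$. The variance of $f/g$ under $g$ is $e^{D_2}-1$.

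\section{Conditioned samples under many constraints}\label{sec:schemes}

We consider three quadratic schemes. Put $\alpha_i:=(N-1)\Sigma_i$.

The \emph{tilted scheme} $g^T_{nv}$ has kernels $\pi^{m_i}$.

The \emph{Edgeworth scheme} $g^E_{nv}$ starts with $\pi^v$. For $i\geq1$ its kernel is
\begin{equation}\label{kernelE}
g_i(y|y_1^i)\propto p(y)\,\nn(\alpha_i\beta_i+v,\alpha_i,y),\qquad \beta_i:=t_i+\frac{\gamma_i}{2(N-1)},
\end{equation}
where $\gamma_i:=\Sigma_i^{-1}E[X\,(X^T\Sigma_i^{-1}X)]$ and $m_i+X$ has density $\pi^{m_i}$. For $s=1$ this is exactly the density $g_{nv}$ of \cite{BC11}. For $s>1$ it is the density of \cite{Ca14b}, with the skewness term computed in coordinates where $\Sigma_i=I$. This convention makes the scheme invariant under affine maps.

The \emph{matched scheme} $g^M_{nv}$ has, for all $i\geq0$, the kernel
\begin{equation}\label{kernelM}
g_i(y|y_1^i)\propto p(y)\,\nn(\alpha_i\theta_i+v,\alpha_i,y),\qquad\text{with $\theta_i$ such that}\quad\int y\,g_i(y|y_1^i)\,dy=m_i .
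\end{equation}
As $\theta_i$ varies, these densities are the tilts of one member of $\LL_s(2K)$. Hence $\theta_i$ exists and is unique.

\begin{theorem}\label{thm:matched}
Let $p\in\LL_s(K)$ and $r=n-k\geq r_0:=\max(4,2K^2)$. Then, for all $s\geq1$ and all $v\in\R^s$,
\[
D_2(p_{nv},g^M_{nv})\leq C\frac{s}{r^3}.
\]
\end{theorem}

The three theorems of this paper are proved in the Appendix.

Since the bound is uniform in $v$, it extends to conditioning on any Borel set $A$ of positive Lebesgue measure. Let $h_A$ and $p_{nA}$ be the densities of $\U_{1,n}/n$ and of $\U_1^k$ given $(\U_{1,n}\in nA)$. For a positive density $w$ on $A$, put
\[
\chi(w):=\int_A\frac{h_A^2}{w}\geq1,\qquad g^M_{nA}:=\int_Ag^M_{nv}\,w(v)\,dv .
\]
As $p_{nA}=\int_Ap_{nv}h_A(v)dv$, the Cauchy--Schwarz inequality and Theorem \ref{thm:matched} give
\[
D_2(p_{nA},g^M_{nA})\leq\log\chi(w)+Cs/r^3 .
\]
The first term is due to the end point alone and vanishes for $w=h_A$.

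\section{How far can the approximation be pushed?}\label{sec:howfar}

\subsection{A barrier for all quadratic schemes}

Consider the product density
\begin{equation}\label{ex1}
p(x):=\prod_{j=1}^s\nn(0,1,x^{(j)})\bigl(1+\eta\sin x^{(j)}\bigr).
\end{equation}
Here and below $\eta\in(0,1/8]$ is a fixed, small enough number which depends on $K$ only. The density (\ref{ex1}) then belongs to $\LL_s(K)$ for all $s$.

\begin{theorem}\label{thm:barrier}
There is $r_1=r_1(K)$ with the following property. Let $p$ be given by (\ref{ex1}), let $v\in[-\frac12,\frac12]^s$ and let $r_1\leq r\leq n/2$. Then every quadratic scheme $g$ satisfies (i)
\[
D(p_{nv},g)\geq c\frac{s}{r^3}
\]
and (ii)
\[
\TV(p_{nv},g)\geq1-\exp\Bigl(-c\frac{s}{r^3}\Bigr)-\frac Cr .
\]
\end{theorem}

Theorems \ref{thm:matched} and \ref{thm:barrier} identify the best accuracy of quadratic schemes. For all $s$ and $\max(r_0,r_1)\leq r\leq n/2$,
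\[
c\frac{s}{r^3}\leq\sup_{p\in\LL_s(K),\,v}\ \inf_gD(p_{nv},g)\leq\sup_{p\in\LL_s(K),\,v}\ \inf_gD_2(p_{nv},g)\leq C\frac{s}{r^3}.
\]

\subsection{The range of the Edgeworth scheme}

The second example couples one coordinate with the length of the others. For $(x,z)\in\R\times\R^d$, set
\begin{equation}\label{ex2}
p_d(x,z):=\nn(0,1,x)\,\nn(0,I,z)\Bigl(1+\eta\sin x\,\bigl(\cos|z|-e^{-1/4}\bigr)\Bigr).
\end{equation}
This is a density because the sine is odd. The function $\cos|z|$ is smooth, its gradient has norm at most $1$, and the eigenvalues of its Hessian are $-\cos|z|$ and $-\sin|z|/|z|$. So $p_d\in\LL_{d+1}(K)$ for all $d$ when $\eta$ is small.

\begin{theorem}\label{thm:BC}
(i) For all $p\in\LL_s(K)$, $v\in\R^s$ and $r\geq4$,
\[
D(p_{nv},g^E_{nv})\leq C\Bigl(\frac{s}{r^2}+\frac{s^2}{r^3}\Bigr).
\]
In particular the distance tends to $0$ when $s/r^{3/2}\to0$.

(ii) Assume that $r\to\infty$, $r\leq n/2$ and $s/r^{3/2}\to\infty$. Let $d$ be the largest integer of the form $\lfloor(2\pi j)^2\rfloor$, $j\in\mathbb N$, which does not exceed $\min(s-1,r^{7/4})$. Let $p$ be the product of $p_d$ and of the standard normal density on $\R^{s-d-1}$, and let $v=0$. Then
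\[
\TV(p_{nv},g^E_{nv})\to1 .
\]
\end{theorem}

\begin{remark}
Replacing $p$ by one of its tilts changes neither $p_{nv}$, nor the three schemes, nor the family of quadratic schemes. Hence in both examples $E\U_1$ can be moved to any distance from $v$. The failures occur for moderate and for large deviations alike.
\end{remark}

\section{The estimator and the algorithm}\label{sec:algo}

\subsection{IS estimators with a prescribed end point}

Take $k=n-1$, a positive density $w$ on $A$, and quadratic schemes $g_{nv}$ which depend measurably on $v$. Draw $v$ from $w$, draw $Y_1^{n-1}$ from $g_{nv}$, and put $Y_n:=nv-Y_1-\dots-Y_{n-1}$. Every run hits the rare event, and
\begin{equation}\label{estimator}
\widehat P_n:=\frac{n^s\prod_{i=1}^np(Y_i)}{w(v)\,g_{nv}(Y_1^{n-1})}
=P_n\,\frac{h_A(v)}{w(v)}\,\frac{p_{nv}(Y_1^{n-1})}{g_{nv}(Y_1^{n-1})}
\end{equation}
is an unbiased estimator of $P_n$. This is the procedure of the gaussian toy case in \cite{BC11}. The general estimator of \cite{BC11} ends with an i.i.d.\ block and integrates $v$ out of the sampling density. The lower bounds of the present paper make no claim about such integrated densities.

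\subsection{Algorithm}

One run with the matched kernels is produced as follows.

\begin{enumerate}
\item Draw $v$ from $w$.
\item For $i=0,\dots,n-2$, compute $m_i$, $t_i$ and $\Sigma_i$. If $n-i-1\geq r_0$, solve (\ref{kernelM}) for $\theta_i$ and draw $Y_{i+1}$ from that kernel. Otherwise draw $Y_{i+1}$ from $\pi^{m_i}$.
\item Put $Y_n:=nv-Y_1-\dots-Y_{n-1}$ and return (\ref{estimator}).
\end{enumerate}

\begin{remark}
Let $b(\theta)$ be the mean of the kernel (\ref{kernelM}) with parameter $\theta$, minus $m_i$. Its Jacobian matrix is a covariance matrix between $(2K)^{-1}I$ and $KI$. So the map $\theta\mapsto\theta-b(\theta)/K$ is a contraction with ratio $1-1/(2K^2)$, whatever $s$, and its fixed point is $\theta_i$. The proof of Theorem \ref{thm:matched} only uses $|b(\theta)|\leq\sqrt s/N^2$, so the iteration may be stopped at this level. The cost of computing means and normalizing constants depends on $p$ and is not studied here.
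\end{remark}

\section{Compared efficiencies of the schemes}

\subsection{The range of the tilted scheme}

The next statement measures what is gained by using a normal factor at all.

\begin{proposition}\label{prop:tilt}
For all $p\in\LL_s(K)$, $v\in\R^s$ and $r\geq1$, one has $D_2(p_{nv},g^T_{nv})\leq Cs/r$. If $p$ is standard normal and $r\leq n/2$, then $\TV(p_{nv},g^T_{nv})\geq1-e^{-s/(64r)}$.
\end{proposition}

\begin{proof}
The first bound follows from (\ref{chain}) and (\ref{firstorder}) in the Appendix. In the normal case $q_i=\nn(m_i,(1-1/N)I,\cdot)$ and $g_i=\nn(m_i,I,\cdot)$, so that
\[
\int\sqrt{q_ig_i}=\bigl(1-(2N-1)^{-2}\bigr)^{s/4}\leq e^{-s/(16N^2)} .
\]
Use this in (\ref{affinity}) for the $r$ steps with $r<N\leq2r$.
\end{proof}

\medskip
On $\LL_s(K)$, with $r\to\infty$ and $r\leq n/2$, the critical orders of $s$ are thus as follows.
\begin{center}
\begin{tabular}{lc}
\hline
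Scheme & Critical number of constraints\\
\hline
Tilted & $n-k$\\
Edgeworth & $(n-k)^{3/2}$\\
Matched & $(n-k)^{3}$\\
Best quadratic scheme & $(n-k)^{3}$\\
\hline
\end{tabular}
\end{center}

\subsection{The second moment of the estimator}

For whole runs, the worst case loss with respect to the zero variance estimator is exponential in $s$ and does not grow with $n$.

\begin{proposition}
(i) For $p\in\LL_s(K)$, $n\geq2$ and any $A$ and $w$ as above, the algorithm of Section \ref{sec:algo} satisfies $E\widehat P_n^2\leq e^{Cs}\chi(w)P_n^2$.

(ii) Let $p$ be the density (\ref{ex1}) or one of its tilts, let $A\subset[-\frac12,\frac12]^s$ and let $n\geq2\lceil r_1\rceil$. Then every estimator (\ref{estimator}) built on quadratic schemes satisfies $E\widehat P_n^2\geq e^{cs}\chi(w)P_n^2$.
\end{proposition}

\begin{proof}
By (\ref{estimator}),
\[
\frac{E\widehat P_n^2}{P_n^2}=\int_A\frac{h_A^2(v)}{w(v)}\exp D_2(p_{nv},g_{nv})\,dv .
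\]
For (i), the bounds (\ref{chain}), (\ref{firstorder}) and (\ref{onestep}) give $D_2\leq\sum_{N\geq2}Cs/N^2$. For (ii), $D_2\geq D$, and $D$ does not increase when both laws are restricted to the first $n-\lceil r_1\rceil$ summands. Theorem \ref{thm:barrier}(i) applies to these restrictions.
\end{proof}

\section{Appendix}

We write $X$ for a vector with the density under consideration. For a tensor valued $F$, $\Var F:=E|F-EF|^2$. The tensor of joint cumulants of several random vectors is denoted $\cum$. Besides the stability of log-concavity under convolution \cite{Pr73}, we use two known inequalities.

\begin{description}
\item[(P)] (\cite{BL76}) Under a density $e^{-V}$ on a Euclidean space with $\nabla^2V\geq K^{-1}I$, every locally Lipschitz $F$ satisfies $\Var F\leq KE|\nabla F|^2$. For tensor valued $F$ this follows by summing over the entries.
\item[(Q)] (\cite{Bo91,CW01}) Under a log-concave law, a polynomial $Q$ of degree at most $l$ satisfies $\|Q\|_a\leq C_{l,a}\|Q\|_2$ for $2\leq a<\infty$. The constant depends on $l$ and $a$ only.
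\end{description}

Under a density in $\LL_s(K)$ with covariance matrix $\Sigma$, it holds
\begin{equation}\label{reg}
|\Cov(X,F)|^2\leq K\Var F,\qquad|\Cov(X,F)-\Sigma\,E\nabla F|^2\leq K^3E|\nabla^2F|^2 .
\end{equation}
For scalar $F$ the first bound follows from $\Sigma\leq KI$. The second one follows from the first, applied to $F-X\cdot E\nabla F$, and from (P) used twice. Both extend to tensors by summation.

The lemmas below are also applied with $K$ replaced by a larger constant depending on $K$. All the densities in these lemmas have gaussian decay, and all the integrands have polynomial growth. This justifies the differentiations under the integral sign and the integrations by parts.

\subsection{Proof of Theorem \ref{thm:matched}}

\subsubsection{Two Lemmas on the comparison of densities}

\begin{lemma}\label{lem:gronwall}
Let $\phi$ be $C^2$ with $\|\nabla^2\phi\|_{op}\leq K$. Assume that the densities $\nu_\lambda\propto\nu_0e^{\lambda\phi}$ belong to $\LL_s(K)$ for all $\lambda$ in a subinterval of $[-1,1]$ which contains $0$. Then $\Var_\lambda\phi\leq CE_0|\nabla\phi|^2$ on this interval.
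\end{lemma}

\begin{proof}
Put $J(\lambda):=E_\lambda|\nabla\phi|^2$. By (P), $\Var_\lambda\phi\leq KJ$ and $\Var_\lambda|\nabla\phi|^2\leq4K^3J$. Hence $|J'|=|\Cov_\lambda(|\nabla\phi|^2,\phi)|\leq2K^2J$, and $J(\lambda)\leq e^{2K^2}J(0)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $q,g\in\LL_s(K)$ have covariance matrices $\Sigma_q$ and $\Sigma_g$. Put $\psi:=\log(q/g)$ and
\[
\Delta^2:=E_q|\nabla^2\psi|^2+|E_qX-E_gX|^2 .
\]
Then $D(q,g)\leq C\Delta^2$ and $|\Sigma_q-\Sigma_g|\leq C\Delta$. If $q^2/g$ is proportional to a member of $\LL_s(K)$, then also $D_2(q,g)\leq C\Delta^2$.
\end{lemma}

\begin{proof}
Let $\ell:=E_q\nabla\psi$ and $\phi(x):=\psi(x)-\ell\cdot x$. By (P), $E_q|\nabla\phi|^2\leq K\Delta^2$. For $-1\leq\lambda\leq0$ the density $\nu_\lambda\propto qe^{\lambda\phi}$ is in $\LL_s(K)$, because the Hessian of its logarithm is a convex combination of those of $\log q$ and $\log g$. By Lemma \ref{lem:gronwall} and (\ref{reg}),
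\[
\Bigl|\frac{d}{d\lambda}E_\lambda X\Bigr|=|\Cov_\lambda(X,\phi)|\leq C\Delta .
\]
So the mean of $\nu_{-1}$ is within $C\Delta$ of that of $q$, hence of that of $g$. But $\nu_{-1}\propto ge^{\ell\cdot x}$, and (\ref{bilip}) yields $|\ell|\leq C\Delta$. It follows that $E_q|\nabla\psi|^2\leq C\Delta^2$.

Now use the densities proportional to $qe^{\lambda\psi}$, and let $\Lambda(\lambda):=\log E_qe^{\lambda\psi}$. Lemma \ref{lem:gronwall} gives $\Lambda''=\Var_\lambda\psi\leq C\Delta^2$ on $[-1,0]$, and on $[-1,1]$ under the additional assumption. Since $\Lambda(-1)=\Lambda(0)=0$, this bounds $D(q,g)=\Lambda'(0)$ and $D_2(q,g)=\Lambda(1)$.

Finally let $B$ be a matrix and $\bar X:=X-E_\lambda X$. Then $\frac d{d\lambda}E_\lambda[\bar X^TB\bar X]=\Cov_\lambda(\bar X^TB\bar X,\psi)$, and $\Var_\lambda(\bar X^TB\bar X)\leq4K^2|B|^2$ by (P). Integrate on $[-1,0]$ and take the supremum over $|B|=1$.
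\end{proof}

\subsubsection{Two Lemmas on convolution powers}

\begin{lemma}\label{lem:cum}
Under a law which satisfies (P), let $F_1,\dots,F_l$ be Lipschitz maps into $\R^s$ with constants $L_1,\dots,L_l$, where $l=3$ or $4$. Then
\[
|\cum(F_1,\dots,F_l)|\leq C\sqrt s\,L_1\cdots L_l .
\]
\end{lemma}

\begin{proof}
We may assume that the maps are centred and $1$-Lipschitz. Call them $a,b,e,f$, with coordinates written as subscripts. Their covariance matrices are at most $KI$. For a matrix $B$, (P) gives
\begin{equation}\label{bilinear}
\Var(a^TBb)\leq2K\bigl(E|Bb|^2+E|B^Ta|^2\bigr)\leq4K^2|B|^2 .
\end{equation}
For a fixed index $h$, it follows that
\[
\sum_{i,j}B_{ij}\cum(a_i,b_j,e_h)=\Cov(a^TBb,e_h)\leq2K^{3/2}|B| .
\]
Each of the $s$ slices of the tensor thus has norm at most $2K^{3/2}$. This settles $l=3$.

For a tensor $T$ of order three, put
\[
F:=\sum_{i,j,h}T_{ijh}\bigl(a_ib_je_h-a_iE[b_je_h]-b_jE[a_ie_h]-e_hE[a_ib_j]\bigr).
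\]
Then $\sum_{i,j,h}T_{ijh}\cum(a_i,b_j,e_h,f_m)=\Cov(F,f_m)$. The gradient of $F$ is a sum of three terms. The first one is $\sum_i\xi_i\nabla a_i$, with $\xi_i:=\sum_{j,h}T_{ijh}(b_je_h-E[b_je_h])$. Its norm is at most $|\xi|$, and $E|\xi|^2\leq4K^2|T|^2$ by (\ref{bilinear}). The two other terms obey the same bound. Hence $\Var F\leq36K^3|T|^2$, and each of the $s$ slices has norm at most $6K^2$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\pi\in\LL_s(K)$ and $W_j:=-\log\pi^{*j}$. Then $0\leq\nabla^2W_j\leq(C/j)I$ for $j\geq1$. For $j\geq4$, $W_j$ is of class $C^4$ and $|\nabla^4W_j|\leq C\sqrt s/j^2$ everywhere.
\end{lemma}

\begin{proof}
The function $W_j$ is convex, and the case $j=1$ is the assumption. Write $\pi=e^{-V}$, let $X_1,\dots,X_j$ be i.i.d.\ with density $\pi$, and let $E_y$ be the expectation given that their sum is $y$. The gradient $\nabla\pi=-\pi\nabla V$ is continuous, bounded and integrable. For $l\leq j$ we may therefore differentiate $\pi^{*j}$ $l$ times, putting each derivative on a different factor:
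\[
\frac{\nabla^l\pi^{*j}(y)}{\pi^{*j}(y)}=(-1)^lE_y\bigl[\nabla V(X_1)\otimes\dots\otimes\nabla V(X_l)\bigr].
\]
The derivatives of a logarithm are given by the formula which expresses cumulants through moments. As the $X_i$ are exchangeable under $E_y$,
\[
-\nabla^lW_j(y)=(-1)^l\cum_y\bigl(\nabla V(X_1),\dots,\nabla V(X_l)\bigr).
\]
Choose $l$ disjoint blocks of $\lfloor j/l\rfloor$ indices. By exchangeability and multilinearity, the $l$ arguments of the cumulant can be replaced by the averages of $\nabla V(X_i)$ on these blocks. Each average is a Lipschitz function of $(X_1,\dots,X_j)$ with constant $K\lfloor j/l\rfloor^{-1/2}$.

On the affine space $\{x_1+\dots+x_j=y\}$, the conditional law has a density proportional to $\exp(-\sum_iV(x_i))$. So it satisfies (P). For $l=2$ this gives $\|\nabla^2W_j\|_{op}\leq C/j$. For $l=4$ apply Lemma \ref{lem:cum}.
\end{proof}

\subsubsection{One step of the conditioned run}\label{sec:step}

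Fix $i$ and the past $y_1^i$, and move the origin to $m_i$. Let $\pi(x):=\pi^{m_i}(m_i+x)$. This is a centred member of $\LL_s(K)$ with covariance matrix $\Sigma:=\Sigma_i$. Conditional laws given the sum are invariant under tilting, so the exact kernel becomes
\[
q(x)\propto\pi(x)e^{-\omega(x)},\qquad\omega(x):=W_{N-1}(-x).
\]
It is centred. By Lemma \ref{lem:conv}, $\omega$ is convex, $\|\nabla^2\omega\|_{op}\leq C/N$ and $|\nabla^2\omega|\leq C\sqrt s/N$. Both $q$ and the normalized $q^2/\pi$ are thus in $\LL_s(C)$. For all $N\geq2$, Lemma \ref{lem:compare} gives
\begin{equation}\label{firstorder}
D_2(q,\pi)\leq Cs/N^2,\qquad|\Sigma_q-\Sigma|\leq C\sqrt s/N .
\end{equation}

The argument of Lemma \ref{lem:conv} would only bound $\nabla^3\omega$ by $C\sqrt s\,N^{-3/2}$. The next lemma gains a factor $N^{-1/2}$ from the fact that the conditional mean is known exactly.

\begin{lemma}\label{lem:key}
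For $N\geq5$ it holds, under $q$,
\begin{equation}\label{identities}
\Cov(X,\nabla\omega)=I/N,\qquad\Cov(X,\nabla^2\omega)=\cum(X,\nabla\omega,\nabla\omega),
\end{equation}
and
\begin{equation}\label{key}
E|\nabla^3\omega|^2\leq C\frac{s}{N^4},\qquad E\Bigl|\nabla^2\omega-\frac{\Sigma^{-1}}{N-1}\Bigr|^2\leq C\frac{s}{N^4}.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\R^s$, the density proportional to $\pi(x)e^{-\omega(x+z)}$ is that of one summand given that the sum of $N$ summands is $-z$. Its mean is $-z/N$. Differentiating this identity once and twice at $z=0$ gives (\ref{identities}).

The map $\nabla\omega$ is $(C/N)$-Lipschitz. By (\ref{identities}) and Lemma \ref{lem:cum}, $|\Cov(X,\nabla^2\omega)|\leq C\sqrt s/N^2$. Apply (\ref{reg}) to $F=\nabla^2\omega$ and bound $\nabla^4\omega$ by Lemma \ref{lem:conv}. Since $\Sigma_q\geq cI$, we obtain $|E\nabla^3\omega|\leq C\sqrt s/N^2$. By (P) and Lemma \ref{lem:conv}, $\Var\nabla^3\omega\leq Cs/N^4$. This proves the first part of (\ref{key}).

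By (P) again, $\Var\nabla^2\omega\leq Cs/N^4$. Applying (\ref{reg}) to $F=\nabla\omega$ gives $|I/N-\Sigma_qE\nabla^2\omega|\leq C\sqrt s/N^2$. So $E\nabla^2\omega$ is within $C\sqrt s/N^2$ of $\Sigma_q^{-1}/N$. By (\ref{firstorder}), the latter matrix is within $C\sqrt s/N^2$ of $\Sigma^{-1}/(N-1)$.
\end{proof}

\subsubsection{From one step to the run}

For any scheme $g$ with kernels $g_i$,
\begin{equation}\label{chain}
D(p_{nv},g)=\sum_{i<k}E_{P_{nv}}D(q_i,g_i),\qquad D_2(p_{nv},g)\leq\sum_{i<k}\sup_{y_1^i}D_2(q_i,g_i).
\end{equation}
The first relation is the chain rule. The second one follows by integrating $y_k,\dots,y_1$ in turn.

Next let $\mathcal G=\{y_1^k:y_1^i\in\mathcal G_i\text{ for all }i<k\}$, and assume that $\int\sqrt{q_ig_i}\leq a_i$ whenever $y_1^i\in\mathcal G_i$. The same successive integration gives
\begin{equation}\label{affinity}
1-\TV(p_{nv},g)\leq P_{nv}(\mathcal G^c)+\int_{\mathcal G}\sqrt{p_{nv}\,g}\leq P_{nv}(\mathcal G^c)+\prod_{i<k}a_i .
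\end{equation}

Under $P_{nv}$ the increments $m_{i+1}-m_i=-(\U_{i+1}-m_i)/(N-1)$ are martingale differences. By (P) their conditional covariance matrices are at most $K(N-1)^{-2}I$. Doob's inequality yields, for each coordinate $j$ and $i\leq k$,
\begin{equation}\label{doob}
E_{P_{nv}}\max_{l\leq i}\bigl(m_l^{(j)}-v^{(j)}\bigr)^2\leq\frac{8K}{n-i}.
\end{equation}

We can now conclude the proof of Theorem \ref{thm:matched}. Let $g_i$ be the kernel (\ref{kernelM}) and $\psi:=\log(q_i/g_i)$. In the coordinates of Section \ref{sec:step},
\begin{equation}\label{hesspsi}
\nabla^2\psi=\frac{\Sigma^{-1}}{N-1}-\nabla^2\omega .
\end{equation}
The two kernels have the same mean, so $\Delta^2\leq Cs/N^4$ by Lemma \ref{lem:key}. The Hessian of $-\log(q_i^2/g_i)$ is $-\nabla^2\log\pi+2\nabla^2\omega-\Sigma^{-1}/(N-1)$. It lies between $(2K)^{-1}I$ and $CI$, because $N-1\geq r\geq2K^2$. By Lemma \ref{lem:compare}, for every past,
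\begin{equation}\label{onestep}
D_2(q_i,g_i)\leq Cs/N^4 .
\end{equation}
Summing over $N>r$ in (\ref{chain}) proves the theorem.

\subsection{Proof of Theorem \ref{thm:barrier}}

Each factor of (\ref{ex1}) has cumulant generating function $t^2/2+\log(1+\epsilon\sin t)$, with $\epsilon:=\eta e^{-1/2}$. Its tilt at $t$ has mean $t+O(\epsilon)$ and third cumulant $-\epsilon\cos t+O(\epsilon^2)$, uniformly in $t$. For $\eta$ small enough, the third cumulant is therefore at least $\epsilon/4$ in absolute value whenever the mean is in $[-1,1]$.

\begin{lemma}\label{lem:cubic}
Let $s=1$, let $p$ be given by (\ref{ex1}), and use the notation of Section \ref{sec:step}. Let $\tilde\omega$ be the component of $\omega$ which is orthogonal in $L^2(q)$ to the polynomials of degree at most $2$. For $N\geq C$, it holds $\|\tilde\omega\|_4\leq C/N^2$. If moreover $|m_i|\leq1$, then $\|\tilde\omega\|_2\geq c/N^2$.
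\end{lemma}

\begin{proof}
Lemmas \ref{lem:conv} and \ref{lem:key} give $|\omega''''|\leq C/N^2$ and $|E\omega'''|\leq C/N^2$. Hence $|\omega'''(0)|\leq C/N^2$. The difference between $\omega$ and its Taylor polynomial of degree $2$ at $0$ is thus at most $C(|x|^3+x^4)/N^2$. By (Q), both this difference and its projection on the polynomials of degree at most $2$ have $L^4$ norm at most $C/N^2$. This proves the upper bound.

For the lower bound we evaluate $\Cov(X,\omega'')$ in two ways. Write $q=e^{-V_q}$. The function $V_q'$ is Lipschitz and centred under $q$, so $|V_q'(x)|\leq C(1+|x|)$. Therefore
\[
(xq)''/q=-2V_q'+x\bigl((V_q')^2-V_q''\bigr)
\]
has norm at most $C$ in $L^2(q)$. Since $\omega''-\tilde\omega''$ is constant and $EX=0$, two integrations by parts give
\begin{equation}\label{dual}
|\Cov(X,\omega'')|=\Bigl|\int\tilde\omega\,(xq)''\,dx\Bigr|\leq C\|\tilde\omega\|_2 .
\end{equation}

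On the other hand, put $F:=\omega'(X)-E\omega'$ and $F_0:=X/((N-1)\Sigma)$. Both have $L^4$ norm at most $C/N$. By (P) and (\ref{key}), $\|F-F_0\|_2\leq C/N^2$. By (\ref{identities}) and H\"older's inequality,
\[
\Cov(X,\omega'')=E[XF^2]=\frac{E_qX^3}{(N-1)^2\Sigma^2}+O(N^{-3}).
\]
Finally $|E_qX^3-E_\pi X^3|\leq C/N$, by (\ref{firstorder}) and the Cauchy--Schwarz inequality. When $|m_i|\leq1$ we have $|E_\pi X^3|\geq\epsilon/4$. So $|\Cov(X,\omega'')|\geq c/N^2$ for $N\geq C$, and (\ref{dual}) concludes the proof.
\end{proof}

\medskip
Return to dimension $s$ and fix a step with $N\geq C$. With the origin at $m_i$, both $\pi$ and $q$ are product densities. Their factors $\pi^{(j)}$ and $q^{(j)}\propto\pi^{(j)}e^{-\omega_j}$ are as in Lemma \ref{lem:cubic}. Let
\[
J_i:=\{j:|m_i^{(j)}|\leq1\},
\]
and let $g=\pi e^Q$ be any probability density with $Q$ of degree at most $2$.

\textit{Step 1.} We prove that, if $J_i$ has at least $s/2$ elements,
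\begin{equation}\label{hellinger}
\int(\sqrt q-\sqrt g)^2\geq c\min(1,s/N^4).
\end{equation}
Put $S:=\sum_j\tilde\omega_j(X^{(j)})$. Then $\psi:=\log(q/g)=Q'-S$, where $Q'$ has degree at most $2$. Under $q$ the coordinates are independent, so $S$ is orthogonal to every polynomial of degree at most $2$ on $\R^s$. Hence
\[
\|\psi\|_2^2=\|Q'\|_2^2+\|S\|_2^2,\qquad\|S\|_2^2=\sum_j\|\tilde\omega_j\|_2^2\geq cs/N^4 .
\]
The terms of $S$ are independent and centred, so that
\[
\|S\|_4^4\leq3\Bigl(\sum_j\|\tilde\omega_j\|_4^2\Bigr)^2\leq Cs^2/N^8\leq C\|S\|_2^4 .
\]
Also $\|Q'\|_4\leq C\|Q'\|_2$ by (Q). Thus $\|\psi\|_4\leq C\|\psi\|_2$. By the Paley--Zygmund inequality, $|\psi|\geq\|\psi\|_2/2$ with probability at least $c$. The left side of (\ref{hellinger}) equals $E_q(1-e^{-\psi/2})^2$, which is at least $cE_q\min(1,\psi^2)$. This gives (\ref{hellinger}).

\textit{Step 2.} We prove that, for every past,
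\begin{equation}\label{klstep}
D(q,g)\geq c\,\#J_i/N^4 .
\end{equation}
The ratio $q^{(j)}/\pi^{(j)}$ is log-concave and tends to $0$ at infinity. The set where it is at least $1$ is therefore an interval $[x_1,x_2]$, and $(x-x_1)(x-x_2)(q^{(j)}-\pi^{(j)})\leq0$ everywhere. Both densities are centred, so the variance of $q^{(j)}$ is at most that of $\pi^{(j)}$.

For $\tau\geq0$, consider the centred tilt of $\pi^{(j)}(x)e^{-\tau x^2}$. Its variance is continuous in $\tau$. It equals that of $\pi^{(j)}$ at $\tau=0$, and it tends to $0$ as $\tau\to\infty$, by (P). For some $\tau$ we obtain a density $g_*^{(j)}$ with the same mean and variance as $q^{(j)}$.

The product $g_*$ of these densities has the same moments of order at most $2$ as $q$, and $\log(g_*/g)$ is a polynomial of degree at most $2$. This gives the Pythagorean identity of \cite{Cs75}:
\[
D(q,g)=D(q,g_*)+D(g_*,g)\geq\sum_jD(q^{(j)},g_*^{(j)}).
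\]
For $j\in J_i$, Step 1 in dimension one bounds the $j$-th term from below by $c/N^4$. This proves (\ref{klstep}).

\textit{Step 3.} Call a coordinate $j$ bad if $|m_i^{(j)}|>1$ for some $i\leq k$. Since $|v^{(j)}|\leq1/2$, (\ref{doob}) shows that this has probability at most $32K/r$. Hence, with probability at least $1-64K/r$, all the sets $J_i$ have at least $s/2$ elements.

As $n\geq2r$, the run contains $r$ steps with $r<N\leq2r$. For $r_1$ large enough, summing (\ref{klstep}) over these steps in (\ref{chain}) gives (i). Using (\ref{hellinger}) for these steps in (\ref{affinity}), and $a_i=1$ for the others, gives
\[
1-\TV(p_{nv},g)\leq\frac{64K}{r}+\exp\bigl(-c\min(r,s/r^3)\bigr).
\]
Since $e^{-cr}\leq C/r$, this proves (ii).

\subsection{Proof of Theorem \ref{thm:BC}}

\subsubsection{Two Lemmas on the drift of the Edgeworth kernel}

In the coordinates of Section \ref{sec:step}, put
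\[
R(x):=\tfrac12\bigl(x^T\Sigma^{-1}x-s-\gamma_i\cdot x\bigr).
\]
By the definition of $\gamma_i$, this is the component of $\frac12x^T\Sigma^{-1}x$ which is orthogonal in $L^2(\pi)$ to the affine functions. The kernel (\ref{kernelE}) is proportional to
\begin{equation}\label{kernelR}
\pi(x)\exp\Bigl(-\frac{R(x)}{N-1}+\frac{x^T\Sigma^{-1}(v-m_i)}{N-1}\Bigr).
\end{equation}
Denote $b_i$ its mean. This is the drift of the scheme, since the exact kernel is centred.

\begin{lemma}\label{lem:drift}
For every past,
\[
|b_i|\leq C\Bigl(\frac{s}{N^2}+\frac{|v-m_i|}{N}\Bigr),\qquad
\Bigl|b_i-\frac{E_\pi[XR^2]}{2(N-1)^2}\Bigr|\leq C\Bigl(\frac{s^{3/2}}{N^3}+\frac{|v-m_i|}{N}\Bigr).
\]
\end{lemma}

\begin{proof}
By (\ref{bilip}), the last term in the exponent of (\ref{kernelR}) moves the mean by at most $C|v-m_i|/N$. It remains to study the mean of $\nu_\lambda\propto\pi e^{-\lambda R}$ at $\lambda=1/(N-1)$. These densities are in $\LL_s(2K)$ for $0\leq\lambda\leq1$.

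By (\ref{reg}) and (P), $|\gamma_i|\leq C\sqrt s$, so $E_\pi|\nabla R|^2\leq Cs$. By Lemma \ref{lem:gronwall} and (Q), the norm of $R-E_\lambda R$ in $L^4(\nu_\lambda)$ is at most $C\sqrt s$.

For a unit vector $e$, the $l$-th derivative of $\lambda\mapsto E_\lambda[e\cdot X]$ is $(-1)^l\cum_\lambda(e\cdot X,R,\dots,R)$, with $l$ copies of $R$. By H\"older's inequality its absolute value is at most $Cs^{l/2}$ for $l=2,3$. At $\lambda=0$ the function and its first derivative vanish, and the second derivative is $e\cdot E_\pi[XR^2]$. Taylor's formula gives both bounds.
\end{proof}

\begin{lemma}\label{lem:example}
Let $d\to\infty$ along the integers $\lfloor(2\pi j)^2\rfloor$. Let $\mu=\mu_d\in\R^{d+1}$ satisfy $\mu^{(1)}\to0$ and $|\mu|^2=o(\sqrt d)$. Define $\pi$, $\Sigma$ and $R$ as above, from $p=p_d$ and $m_i=\mu$. Then
\[
\frac1d\,E_\pi\bigl[X^{(1)}R^2\bigr]\to-\frac{\eta}{4}e^{-3/4}.
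\]
\end{lemma}

\begin{proof}
Let $t=(t_1,t'):=m^{-1}(\mu)$ and $\delta:=\mu-t$. Put $Z=(Z_1,Z'):=X+\delta$, and denote $\mathbb E$ the expectation under which $Z$ is standard normal. By (\ref{ex2}), $E_\pi F=\mathbb E[\rho F]$, where
\[
\rho\propto1+\eta\sin(t_1+Z_1)\bigl(\cos|t'+Z'|-e^{-1/4}\bigr),\qquad0<\rho\leq2 .
\]
For any scalar $F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
|\mathbb E[ZF]|^2\leq\mathbb EF^2,\qquad|\mathbb E[(ZZ^T-I)F]|^2\leq2\,\mathbb EF^2 .
\end{equation}
With $F=\rho$ we get $|\delta|\leq2$ and $|\Sigma-I|\leq C$. Hence $|t'|^2=o(\sqrt d)$ and $|\Sigma^{-1}-I|\leq C$.

Let $\zeta:=(|Z'|^2-d)/(2\sqrt d)$. Under $\mathbb E$ it is independent of $Z_1$, and it converges in law, with all its moments, to a centred normal variable $\xi$ with variance $1/2$. Note that
\[
E\cos\xi=e^{-1/4},\qquad E\bigl[\xi(\cos\xi-e^{-1/4})\bigr]=0,\qquad E\bigl[\xi^2(\cos\xi-e^{-1/4})\bigr]=-\tfrac14e^{-1/4}.
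\]
In probability, $|t'+Z'|^2=d+2\sqrt d\,\zeta+o(\sqrt d)$, and thus $|t'+Z'|=\sqrt d+\zeta+o(1)$. Also $\sqrt d=2\pi j+o(1)$. Setting
\[
\rho_0:=1+\eta\sin(t_1+Z_1)\bigl(\cos\zeta-e^{-1/4}\bigr),
\]
we have $\mathbb E\rho_0\to1$. So $\rho-\rho_0$ is bounded and tends to $0$ in probability.

The quantities $\mathbb E[Z\rho_0]$, $\mathbb E[\zeta\rho_0]$ and $\mathbb E[Z\zeta\rho_0]$ tend to $0$ in norm. Indeed the components along $Z'$ vanish by the symmetry $Z'\mapsto-Z'$, and the others tend to $0$ by the first two identities for $\xi$. By (\ref{bessel}) and H\"older's inequality, the same holds with $\rho$ in place of $\rho_0$. It follows that $\delta\to0$ and $t_1\to0$. It also follows that the projection of $\zeta$ on the affine functions tends to $0$ in $L^2(\pi)$.

Now, up to an additive constant,
\[
\tfrac12X^T\Sigma^{-1}X=\sqrt d\,\zeta+\Bigl(\tfrac12X^T(\Sigma^{-1}-I)X+\tfrac12Z_1^2-\delta\cdot Z\Bigr).
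\]
The bracket has bounded variance under $\pi$, by (P). Removing the projections on the affine functions, we find that $R/\sqrt d-\zeta\to0$ in $L^2(\pi)$. By (Q), the variables $X^{(1)}$, $\zeta$ and $R/\sqrt d$ are bounded in $L^4(\pi)$. Therefore
\[
\frac1dE_\pi[X^{(1)}R^2]=\mathbb E[Z_1\zeta^2\rho_0]+o(1)\to\eta\,\mathbb E[Z_1\sin Z_1]\,E\bigl[\xi^2(\cos\xi-e^{-1/4})\bigr].
\]
Since $\mathbb E[Z_1\sin Z_1]=e^{-1/2}$, the lemma is proved.
\end{proof}

\subsubsection{Proof of (i)}

For $i\geq1$, the kernels (\ref{kernelE}) and (\ref{kernelM}) differ by a tilt, so (\ref{hesspsi}) still holds. Lemmas \ref{lem:compare}, \ref{lem:key} and \ref{lem:drift} give
\[
D(q_i,g_i)\leq C\Bigl(\frac{s}{N^4}+|b_i|^2\Bigr)\leq C\Bigl(\frac{s^2}{N^4}+\frac{|v-m_i|^2}{N^2}\Bigr).
\]
By (\ref{doob}), $E_{P_{nv}}|v-m_i|^2\leq Cs/N$. The step $i=0$ costs at most $Cs/n^2$, by (\ref{firstorder}). Summing over $N>r$ in (\ref{chain}) proves (i).

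\subsubsection{Proof of (ii)}

Both $p_{nv}$ and $g^E_{nv}$ split as products over the two groups of coordinates. Projection on the first group does not increase the distance, so we may assume that $s=d+1$ and $p=p_d$. By the choice of $d$,
\begin{equation}\label{drange}
d/r^{3/2}\to\infty,\qquad d\leq r^{7/4}.
\end{equation}
We exhibit an event which separates the two laws.

\textit{Step 1.} Let $\mathcal G$ be the set of runs such that
\[
|m_i|\leq\sqrt{d/r}\,\log r\quad\text{and}\quad|m_i^{(1)}|\leq r^{-1/2}\log r\qquad\text{for all }i\leq k .
\]
By (\ref{doob}) and Markov's inequality, $P_{nv}(\mathcal G)\to1$. By (\ref{drange}), any sequence of points which obey these two bounds satisfies the assumptions of Lemma \ref{lem:example}. The convergence in that lemma is therefore uniform over such points.

Let $\mathcal I$ be the set of the $r-1$ steps with $r<N<2r$; they all have $1\leq i<k$. On $\mathcal G$ and for $i\in\mathcal I$, the error term in the second bound of Lemma \ref{lem:drift} is at most
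\[
C\frac{d}{r^2}\Bigl(\frac{\sqrt d}{r}+\sqrt{\frac rd}\,\log r\Bigr)=o\Bigl(\frac{d}{r^2}\Bigr).
\]
Hence there is $c_0>0$ such that, for $r$ large,
\begin{equation}\label{totaldrift}
\sum_{i\in\mathcal I}b_i^{(1)}\leq-2c_0\frac dr\qquad\text{on }\mathcal G .
\end{equation}

\textit{Step 2.} Define
\[
T:=\sum_{i\in\mathcal I}\bigl(y_{i+1}^{(1)}-m_i^{(1)}\bigr),\qquad\mathcal F:=\mathcal G\cap\{|T|\leq c_0d/r\}.
\]
Under $P_{nv}$, $T$ is a sum of martingale differences with conditional variances at most $K$. By Chebyshev's inequality,
\[
P_{nv}(\mathcal F)\geq P_{nv}(\mathcal G)-\frac{Kr^3}{c_0^2d^2}.
\]
Under $g^E_{nv}$, it is $T-\sum_{i\in\mathcal I}b_i^{(1)}$ which is such a sum. By (\ref{totaldrift}) this variable is at least $c_0d/r$ on $\mathcal F$. Thus
\[
\int_{\mathcal F}g^E_{nv}\leq\frac{Kr^3}{c_0^2d^2}.
\]
By (\ref{drange}), $r^3/d^2\to0$. So the probability of $\mathcal F$ tends to $1$ under $p_{nv}$ and to $0$ under $g^E_{nv}$, which proves (ii).

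\end{document}
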